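# Sharp Convergence Rates for the PoLAR Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

PoLAR writes a low-rank adapter as a product of two Stiefel factors and an unconstrained scale matrix. For factorizing an $m\times n$ matrix ($m\ge n$) of rank $r_A$ and condition number $\kappa$ at width $r=2r_A$, Lion et al. (2025) proved that randomly initialized Riemannian gradient descent takes $O(m^4\kappa^4+m^3\kappa^4r_A^{-1}\log(1/\epsilon))$ iterations. We show that the same algorithm, with a constant learning rate, takes

$$O\Big(\kappa^2\,\frac nr\log\frac{em}{n}+\kappa^2\log\frac{r_A}{\epsilon}\Big)$$

iterations whenever $r\ge 2r_A$. Global convergence holds for every $r\ge r_A$ and every learning rate in $(0,2)$. We also prove that the first term and the coefficient of $\log(1/\epsilon)$ are of the correct order for every target, provided that $n\ge800r$ and $\kappa\ge\max\{5,\log^2(m/n)\}$. The analysis rests on an exact recursion for the tangents of the principal angles.

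## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) fine-tunes a model through an additive update $Z_1Z_2^\top$. Lion, Zhang, Li and He (2025) proposed PoLAR, which uses $X\Theta Y^\top$ instead, with $X$ and $Y$ having orthonormal columns. Their main theorem concerns one linear layer with whitened data, where fine-tuning reduces to matrix factorization. It shows that Riemannian gradient descent (RGD) converges linearly from a random initialization.

That theorem requires a learning rate of order at most $\kappa^{-2}m^{-2}$, and its iteration bound is quartic in both $m$ and $\kappa$. Wei et al. (2026) later obtained a quadratic dependence on both. They did so for positive semi-definite (PSD) targets, by replacing the direction gradient with that of a surrogate objective. In both results the linear rate deteriorates with the dimension.

We show that the original algorithm is faster than either bound. The earlier analysis treats the retraction as an error term, which forces a small learning rate. In suitable coordinates, the gradient step and the retraction combine exactly into a symmetric contraction. Our contributions are as follows.

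- **Global convergence with constant learning rates.** Theorem 1 covers all $\eta\in(0,2)$ and all $r\ge r_A$. Its linear rate is independent of the dimension. Table 1 compares it with earlier bounds.
- **A bound free of the condition number.** Theorem 2 gives an $O(1/t)$ bound on the loss that does not involve $\kappa$.
- **Matching lower bounds.** Theorem 3 shows that the burn-in time and the linear rate are sharp for $r\ge2r_A$. For sufficiently tall matrices, the worst-case burn-in time is sharp at every width.

| Result | Target | $r=2r_A$ | $r=r_A+O(1)$ |
|---|---|---|---|
| Lion et al. (2025) | general | $\kappa^4(m^4+\frac{m^3}{r}\log\frac1\epsilon)$ | $\kappa^4(m^4r^6+m^3r^4\log\frac1\epsilon)$ |
| Wei et al. (2026), surrogate gradient | PSD | $\kappa^2(m^2+m\log\frac1\epsilon)$ | $\kappa^2(m^2r^4+mr^2\log\frac1\epsilon)$ |
| Theorem 1 | general | $\kappa^2(\frac mr+\log\frac r\epsilon)$ | $\kappa^2(mr+\log\frac1\epsilon)$ |

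*Table 1: Orders of the iteration bounds for $m=n$ and a fixed failure probability.*

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathsf F}$ for the Frobenius norm, and $\sigma_i(\cdot)$ for the $i$-th largest singular value. The Stiefel manifold is $\mathsf{St}(m,r)=\{X\in\mathbb R^{m\times r}:X^\top X=I\}$. Positive constants $c,C$ may change between occurrences.

### 1.1 Related Work

**Direction–Magnitude Parameterizations.** We take the algorithm and the alignment matrices from Lion et al. (2025). They also observed that the largest principal angle does not increase for small steps. Wei et al. (2025) extended their approach to symmetric matrix sensing, with a $\kappa^4$ dependence. Besides the method in Table 1, Wei et al. (2026) give a deflation method for PSD targets with separated eigenvalues. Its complexity is $O(\kappa(r_A\log m+r_A^2)+r_A\kappa\log(1/\epsilon))$. Appendix E shows that their surrogate-gradient method needs only $O(\kappa\log(m/\epsilon))$ iterations, with no separation assumption.

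**Matrix Factorization.** Xiong et al. (2024) show that overparameterization can slow down gradient descent on the two-factor model. Ward and Kolda (2023) and Li et al. (2025) obtain fast rates by initializing in the column space of the target. Here the initialization is independent of the target.

**Subspace Methods.** Tangents of principal angles are a classical measure of progress for subspace iteration (Golub and Van Loan, 2013; Hardt and Price, 2014). Related analyses exist for Oja's flow (Yan et al., 1994) and for Riemannian eigenvalue methods (Alimisis and Vandereycken, 2022). The determinant potential in the proof of Theorem 2 is borrowed from subspace estimation (Zhang and Balzano, 2016). These works track one subspace driven by a fixed matrix or distribution. In PoLAR, each subspace is driven by a matrix that depends on the other subspace.

## 2 The Complexity of RGD with the PoLAR Parameterization

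Let $A=U\Sigma V^\top\in\mathbb R^{m\times n}$ be a compact SVD of rank $r_A$, normalized so that $\sigma_1(A)=1$ and $\sigma_{r_A}(A)=1/\kappa$. Assume $r_A\le r\le n\le m$ and put $s:=r-r_A+1$. The problem is

$$\min\ \tfrac12\|X\Theta Y^\top-A\|_{\mathsf F}^2\quad\text{s.t.}\quad X\in\mathsf{St}(m,r),\ Y\in\mathsf{St}(n,r),\ \Theta\in\mathbb R^{r\times r}.$$

We study the RGD method of Lion et al. (2025) with learning rate $\gamma=1$ for $\Theta$, as in their theorem.

> **Algorithm 1 (RGD for PoLAR).** Draw $X_0$ and $Y_0$ uniformly from their Stiefel manifolds. For $t=0,1,\dots$:
>
> 1. Set $\Theta_t=X_t^\top AY_t$.
> 2. Set $E_t=-(I-X_tX_t^\top)AY_t\Theta_t^\top$ and $F_t=-(I-Y_tY_t^\top)A^\top X_t\Theta_t$.
> 3. Set $X_{t+1}=(X_t-\eta E_t)(I+\eta^2E_t^\top E_t)^{-1/2}$ and $Y_{t+1}=(Y_t-\eta F_t)(I+\eta^2F_t^\top F_t)^{-1/2}$.

Write $f_t:=\frac12\|X_t\Theta_tY_t^\top-A\|_{\mathsf F}^2$.

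### 2.1 Faster Convergence with Constant Learning Rates

Let $\Phi_t=U^\top X_t$ and $\Psi_t=V^\top Y_t$ be the alignment matrices. Define the $r_A\times r_A$ matrices

$$P_t=\Phi_t\Phi_t^\top,\qquad Q_t=\Psi_t\Psi_t^\top,\qquad M_t=\Sigma Q_t\Sigma,\qquad N_t=\Sigma P_t\Sigma.$$

All four lie between $0$ and $I$. When $P_t,Q_t\succ0$, put

$$G_t=P_t^{-1}-I,\qquad H_t=Q_t^{-1}-I.$$

The eigenvalues of $G_t$ are the squared tangents of the principal angles between the column spaces of $U$ and $X_t$. The matrix $H_t$ plays the same role for $V$ and $Y_t$.

**Lemma 1 (Exact Tangent Dynamics).** *Let $\eta>0$ and $P_t,Q_t\succ0$. Define*

$$K_t=\big((\eta M_t)^{-1}+I-P_t\big)^{-1},\qquad L_t=\big((\eta N_t)^{-1}+I-Q_t\big)^{-1}.$$

*Then $P_{t+1},Q_{t+1}\succ0$, and*

$$G_{t+1}=(I-K_t)G_t(I-K_t),\qquad H_{t+1}=(I-L_t)H_t(I-L_t).\tag{1}$$

The matrix $K_t$ is symmetric even though $P_t$ and $M_t$ need not commute, and $0\prec K_t\preceq\eta I$. Thus $\|I-K_t\|<1$ for every $\eta<2$, however far the iterate is from a solution. Quantifying this gives our main result.

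**Theorem 1 (Global Convergence).** *Let $\eta\in(0,2)$ and $\delta\in(0,1)$, and put*

$$\nu=\frac{\eta(2-\eta)}{1+\eta},\qquad D=67\Big(\frac2\delta\Big)^{2/s}\frac{nr}{s^2}.$$

*Almost surely $f_t\to0$. With probability at least $1-\delta-2e^{-n/2}$, for all $t\geq 0$,*

$$f_t\le\|A\|_{\mathsf F}^2\exp\Big(D\Big(2+\log\frac mn\Big)-\frac{\nu t}{\kappa^2}\Big).\tag{2}$$

*In particular, for $\eta=1$ and fixed $\delta$, we have $f_t\le\epsilon$ for all $t\ge T$, where*

$$T=O\Big(\frac{\kappa^2nr}{(r-r_A+1)^2}\log\frac{em}{n}+\kappa^2\log\frac{r_A}{\epsilon}\Big).\tag{3}$$

The theorem removes the assumptions $r>r_A$ and $r_A\le n/2$ of Lion et al. The learning rate does not depend on $\kappa$, $r_A$ or the dimensions, and the larger dimension $m$ enters only through a logarithm. For $r\ge2r_A$ we have $D=O(n/r)$, even with $\delta=e^{-r}$.

The upper limit $2$ is the stability threshold. At $G=H=0$, the linearization of (1) is $G\mapsto(I-\eta\Sigma^2)G(I-\eta\Sigma^2)$. It has the eigenvalue $(\eta-1)^2$, which exceeds $1$ when $\eta>2$.

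Very small singular values need not be learned to reach a moderate accuracy. The next bound reflects this.

**Theorem 2 (Convergence Independent of $\kappa$).** *In the setting of Theorem 1 and on the same event,*

$$\sum_{t\ge0}f_t\le\frac{r_AD}{\nu}\log\frac{Dm}{n}.$$

*If $\eta\le1/2$, then $f_t$ is non-increasing, and hence $f_t\le\frac{r_AD}{\nu(t+1)}\log\frac{Dm}{n}$.*

### 2.2 Matching Lower Bounds

Define the burn-in time $\tau:=\min\{t:f_t<1/(4\kappa^2)\}$.

**Theorem 3 (Lower Bounds).** *Fix $\bar\eta\in[1,2)$. There are constants $c,C>0$, depending only on $\bar\eta$, such that the following hold whenever $\eta\in(0,\bar\eta]$ and $n\ge800r$.*

*(i) For every $A$, with probability at least $1-4e^{-4r}$,*
$$\tau\ge c\,\frac{\kappa^2n}{\eta r}.$$

*(ii) For every $A$ with $r\ge2r_A$ and $\kappa\ge\log^2(m/n)$, with probability at least $1-7e^{-4r}$,*
$$\tau\ge c\,\frac{\kappa^2n}{\eta r}\log\frac{em}n.$$

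*(iii) Let $r_A\ge2$, $m/n\ge C(r/s)^4$ and $\kappa\ge\log^2(m/n)$. If $\Sigma=\operatorname{diag}(1,1/\kappa,\dots,1/\kappa)$, then with probability at least $3/4$,*
$$\tau\ge c\,\frac{\kappa^2nr}{\eta s^2}\log\frac{em}n.$$

*(iv) For every $A$ with $\kappa\ge5$, almost surely $\inf_{t\geq 0} f_t/(1-2\eta/\kappa^2)^t>0$.*

Parts (ii) and (iii) match the first term of (3), and part (iv) matches the coefficient of $\log(1/\epsilon)$. For square matrices with $r\ge2r_A$, part (i) already matches the first term, with no condition on the spectrum. Overparameterization therefore shortens the burn-in but does not change the order of the asymptotic rate.

## 3 Conclusion and Future Work

An exact recursion for the principal angles shows that RGD on PoLAR tolerates constant learning rates and has a dimension-free linear rate. The same recursion yields lower bounds that identify the length of the burn-in. It would be useful to extend the analysis to $\gamma<1$ and to the retraction-free updates used in practice.

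# Appendix

## A Limitations

The results concern targets of rank at most $r$ and the choice $\gamma=1$. The lower bounds apply to Algorithm 1 with a constant learning rate, and they say nothing about other algorithms. Part (iv) of Theorem 3 is asymptotic in $\epsilon$. When $s\ll r$ and part (iii) does not apply, our burn-in bounds differ by a factor of order $(r/s)^2\log(em/n)$.

## B Useful Facts

A Gaussian matrix is one with independent $\mathcal N(0,1)$ entries. We use three known estimates.

**Fact 1** (Vershynin, 2010). If $Z$ is $n\times r$ Gaussian with $n\ge r$, and $x\ge0$, then each of the events $\|Z\|>\sqrt n+\sqrt r+x$ and $\sigma_r(Z)<\sqrt n-\sqrt r-x$ has probability at most $e^{-x^2/2}$.

**Fact 2** (Halko et al., 2011, Proposition A.3). If $Z$ is $r_A\times r$ Gaussian and $s=r-r_A+1\geq 1$, then $\mathbb P(\sigma_{r_A}(Z)\le x)\le(e\sqrt r\,x/s)^s$ for $x>0$. The cited result assumes $r_A\ge2$. For $r_A=1$, the claim follows from the Chernoff bound $\mathbb P(\chi_r^2\le x^2)\le(ex^2/r)^{r/2}$.

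**Fact 3** (Wei, 2016). If $Z$ is $r\times r$ Gaussian, $1\le l\le r$ and $x>1$, then $\mathbb P(\sigma_{r+1-l}(Z)>C_1xl/\sqrt r)\le e^{-C_2xl}$, where $C_1,C_2>0$ are universal.

## C Proofs of the Upper Bounds

### C.1 General Dynamics

**Proof of Lemma 1.** Drop the index $t$ and mark the next iterate by $+$. Since $\Theta=\Phi^\top\Sigma\Psi$,

$$E=-(I-XX^\top)UM\Phi.\tag{4}$$

The rest of the proof uses only (4) and $P,M\succ0$.

Let $B=I+\eta(I-P)M$. Then $B=K^{-1}(\eta M)$, so $B$ is invertible. By (4),

$$U^\top(X-\eta E)=B\Phi,\qquad E^\top E=\Phi^\top M(I-P)M\Phi.$$

For $S\succeq0$, we have $\Phi(I+\Phi^\top S\Phi)^{-1}\Phi^\top=(I+PS)^{-1}P=(P^{-1}+S)^{-1}$. Hence

$$P_+=B\big(P^{-1}+\eta^2M(I-P)M\big)^{-1}B^\top\succ0.$$

Invert this identity and use $PG=GP=I-P$:

$$\begin{aligned}
B^\top G_+B&=P^{-1}+\eta^2M(I-P)M-B^\top B\\
&=G-\eta M(I-P)-\eta(I-P)M+\eta^2MP(I-P)M\\
&=(I-\eta PM)^\top G\,(I-\eta PM).
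\end{aligned}$$

Finally, $(I-\eta PM)B^{-1}=(B-\eta M)B^{-1}=I-K$. This proves the identity for $G$. The identity for $H$ follows by transposing $A$. ∎

From now on, let $\eta\in(0,2)$, $a_t=\|G_t\|$, $b_t=\|H_t\|$ and $\mu=\nu/\kappa^2\in(0,1)$.

**Lemma 2 (Contraction).** *If $P_0,Q_0\succ0$, then for all $t$,*

$$K_t\preceq\eta M_t,\qquad(I-K_t)^2\preceq I-(2-\eta)K_t\preceq I-\nu M_t,\tag{5}$$

*and the same holds for $(L_t,N_t)$. Moreover,*

$$a_{t+1}\le\Big(1-\frac{\mu}{1+b_t}\Big)a_t,\qquad b_{t+1}\le\Big(1-\frac{\mu}{1+a_t}\Big)b_t.\tag{6}$$

*Proof.* Since $0\preceq I-P_t\preceq I\preceq M_t^{-1}$, we have

$$\tfrac{\eta}{1+\eta}M_t\preceq K_t\preceq\eta M_t\preceq\eta I.$$

In particular $K_t^2\preceq\eta K_t$, and (5) follows. For (6), combine $a_{t+1}\le\|I-K_t\|^2a_t$ with (5) and $M_t\succeq\Sigma^2/(1+b_t)$. The bound for $b_{t+1}$ is symmetric. ∎

We also need the loss in these coordinates. From $2f_t=\|A\|_{\mathsf F}^2-\|\Theta_t\|_{\mathsf F}^2$ and $\|\Theta_t\|_{\mathsf F}^2=\mathsf{Tr}(P_t\Sigma Q_t\Sigma)$,

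$$\begin{aligned}2f_t&=\mathsf{Tr}\big((I-P_t)\Sigma^2\big)+\mathsf{Tr}\big((I-Q_t)N_t\big)\\&=\mathsf{Tr}\big((I-Q_t)\Sigma^2\big)+\mathsf{Tr}\big((I-P_t)M_t\big).\end{aligned}\tag{7}$$

All four traces are nonnegative. With $h_t=\max\{a_t,b_t\}$, it follows that

$$\frac1{2\kappa^2}\,\frac{h_t}{1+h_t}\le f_t\le\|A\|_{\mathsf F}^2\,h_t.\tag{8}$$

### C.2 Initialization

**Lemma 3.** *Almost surely $P_0,Q_0\succ0$. In addition:*

*(a) With probability at least $1-\delta-2e^{-n/2}$, we have $\|P_0^{-1}\|\le Dm/n$ and $\|Q_0^{-1}\|\le D$.*

*(b) If $n\ge800r$, then with probability at least $1-4e^{-4r}$, we have $G_0\succeq\frac m{200r}I$ and $H_0\succeq\frac n{200r}I$.*

*(c) If $n\ge800r$, then with probability at least $0.97$, we have $\|Q_0^{-1}\|\ge c\,nr/s^2$ for a universal $c>0$.*

*Proof.* Represent $Y_0=Z(Z^\top Z)^{-1/2}$ with $Z$ Gaussian. Then $Z_1=V^\top Z$ is $r_A\times r$ Gaussian, and

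$$\frac{Z_1Z_1^\top}{\|Z\|^2}\preceq Q_0\preceq\frac{Z_1Z_1^\top}{\sigma_r(Z)^2}.$$

In particular $Q_0\succ0$ almost surely. We prove the bounds for $Q_0$. The bounds for $P_0$ follow with $m$ in place of $n$, and a union bound combines them.

(a) By Facts 1 and 2, outside an event of probability $e^{-n/2}+\delta/2$,

$$\|Z\|\le3\sqrt n,\qquad\sigma_{r_A}(Z_1)\ge(\delta/2)^{1/s}\frac{s}{e\sqrt r}.$$

The claim follows from $9e^2<67$.

(b) By Fact 1 with $x=3\sqrt r$, outside an event of probability $2e^{-4r}$, we have $\|Z_1\|\le5\sqrt r$ and $\sigma_r(Z)\ge\sqrt n/2$. Thus $\|Q_0\|\le100r/n$ and $H_0\succeq\frac{n}{200r}I$.

(c) Add independent rows to $Z_1$ to make it square. This cannot decrease its $r_A$-th singular value. Fact 3 with $l=s$ gives $\sigma_{r_A}(Z_1)\le Cs/\sqrt r$ with probability at least $0.99$. Also $\sigma_r(Z)\ge\sqrt n/2$ with probability at least $1-e^{-4}$. ∎

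### C.3 Proof of Theorem 1

By (6), $h_t$ is non-increasing and $h_t\le(1-\mu/(1+h_0))^th_0$. So (8) shows that, almost surely, $f_t\to0$ geometrically.

Now work on the event of Lemma 3(a), where $1+b_0\le D$ and $a_0\le Dm/n$.

**Phase I: the larger side catches up.** Since $b_t$ is non-increasing, (6) gives $a_t\le a_0e^{-\mu t/D}$. Hence $h_{t_1}\le D$ for $t_1=\lceil D\log(m/n)/\mu\rceil$.

**Phase II: both sides contract.** By (6), $h_{t+1}\le h_t(1-\mu/(1+h_t))$. Therefore

$$h_{t+1}e^{h_{t+1}}\le h_t\,e^{-\mu/(1+h_t)}\,e^{h_t-\mu h_t/(1+h_t)}=e^{-\mu}\,h_te^{h_t}.$$

For $t\ge t_1$, using $\log D\le D-1$ and $\mu t_1\le D\log(m/n)+1$, we obtain

$$h_t\le De^De^{-\mu(t-t_1)}\le\exp\big(2D+D\log(m/n)-\mu t\big).$$

Together with (8), this proves (2) for $t\ge t_1$. For $t<t_1$, the exponent in (2) is nonnegative and $f_t\le\|A\|_{\mathsf F}^2$. Finally, (3) follows from $\|A\|_{\mathsf F}^2\le r_A$. ∎

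### C.4 Proof of Theorem 2

By (1), (5) and $G_t(I+G_t)^{-1}=I-P_t$,

$$\begin{aligned}
\det(I+G_{t+1})&=\det\big(I+G_t^{1/2}(I-K_t)^2G_t^{1/2}\big)\\
&\le\det(I+G_t)\det\big(I-\nu(I-P_t)^{1/2}M_t(I-P_t)^{1/2}\big)\\
&\le\det(I+G_t)\exp\big(-\nu\,\mathsf{Tr}((I-P_t)M_t)\big).
\end{aligned}$$

Telescoping this inequality and its analogue for $H_t$ gives

$$\nu\sum_t\mathsf{Tr}((I-P_t)M_t)\le r_A\log\frac{Dm}n,\qquad\nu\sum_t\mathsf{Tr}((I-Q_t)N_t)\le r_A\log D.$$

Since $\Sigma^2\preceq DM_t$ and $D\geq 1$, the first line of (7) yields the bound on $\sum_tf_t$.

For monotonicity, drop the index $t$ and let $\Delta=X\Theta Y^\top-A$. The next product $X_+\Theta_+Y_+^\top$ is the best approximation of $A$ of the form $(X-\eta E)S(Y-\eta F)^\top$. Taking $S=\Theta$ gives

$$2f_{t+1}\le\|\Delta-\eta E\Theta Y^\top-\eta X\Theta F^\top+\eta^2E\Theta F^\top\|_{\mathsf F}^2.$$

The last three terms are mutually orthogonal, because $X^\top E=0$ and $Y^\top F=0$. We also have

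$$\Delta Y\Theta^\top=E,\qquad\Delta^\top X\Theta=F,\qquad|\langle\Delta,E\Theta F^\top\rangle|=|\langle A,E\Theta F^\top\rangle|\le\|E\|_{\mathsf F}\|F\|_{\mathsf F}.$$

Expanding the square and using $\|\Theta\|,\|E\|\le1$,

$$2f_{t+1}\le2f_t-(2\eta-2\eta^2-\eta^4)\big(\|E\|_{\mathsf F}^2+\|F\|_{\mathsf F}^2\big).$$

The coefficient $2\eta-2\eta^2-\eta^4$ is positive for $0<\eta\le1/2$. ∎

## D Proofs of the Lower Bounds

### D.1 Test Sequences

Call $(u_t)$ a *left test sequence* if $u_0u_0^\top\preceq G_0$ and $u_{t+1}=(I-K_t)u_t$. By (1), $u_tu_t^\top\preceq G_t\preceq P_t^{-1}$. Together with (5), this gives

$$\|u_t\|^2\le a_t,\qquad u_t^\top P_tu_t\le1,\qquad(2-\eta)\,u_t^\top K_tu_t\le\|u_t\|^2-\|u_{t+1}\|^2.\tag{9}$$

A *right test sequence* $(w_t)$ is defined in the same way from $H_0$ and $L_t$. It satisfies (9) with $b_t,Q_t,L_t$ in place of $a_t,P_t,K_t$. From (5) we also have

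$$\Sigma^{-1}K_t\Sigma^{-1}\preceq\eta Q_t,\qquad\Sigma^{-1}L_t\Sigma^{-1}\preceq\eta P_t.\tag{10}$$

The time $\tau$ is finite whenever $P_0,Q_0\succ0$. By (8), $h_\tau<1$, so every test sequence has norm less than $1$ at time $\tau$.

### D.2 Proof of Theorem 3(i)

Work on the event of Lemma 3(b). Put $n_0=n/(200r)\ge4$ and $\omega=\eta/(2-\eta)$.

**Case $\kappa\ge2\omega$.** Start a left and a right test sequence at $\sqrt{n_0}$ times the last coordinate vector. Let $z_t=u_t^\top\Sigma^{-1}w_t$. Then $z_0=\kappa n_0$ and $z_\tau\le\kappa$. Moreover,

$$z_t-z_{t+1}=u_t^\top K_t\Sigma^{-1}w_t+u_t^\top\Sigma^{-1}L_tw_t-u_t^\top K_t\Sigma^{-1}L_tw_t.$$

Put $\alpha_t=\|K_t^{1/2}u_t\|$ and $\beta_t=\|L_t^{1/2}w_t\|$. By (9) and (10),

$$\|K_t^{1/2}\Sigma^{-1}w_t\|\le\sqrt\eta,\qquad\|L_t^{1/2}\Sigma^{-1}u_t\|\le\sqrt\eta,\qquad\|K_t^{1/2}\Sigma^{-1}L_t^{1/2}\|\le\eta.$$

Hence $z_t-z_{t+1}\le\sqrt\eta(\alpha_t+\beta_t)+\eta\alpha_t\beta_t$. By (9), each of $\sum_t\alpha_t^2$ and $\sum_t\beta_t^2$ is at most $n_0/(2-\eta)$. Summing over $t<\tau$ and applying Cauchy–Schwarz,

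$$\kappa(n_0-1)\le2\sqrt{\omega\tau n_0}+\omega n_0.$$

Since $n_0\ge4$ and $\omega\le\kappa/2$, we conclude that $\tau\ge\kappa^2n_0/(64\omega)$.

**Case $\kappa<2\omega$.** Let $x_t$ be the smaller of $\lambda_{\min}(G_t)$ and $\lambda_{\min}(H_t)$. Then $\|K_t\|,\|L_t\|\le\eta/(1+x_t)$. While $x_t\ge1$, (1) gives

$$x_{t+1}\ge x_t\Big(1-\frac{\eta}{1+x_t}\Big)^2\ge x_t-2\eta.$$

Since $x_0\ge n_0$ and $x_\tau<1$, we get $\tau\ge(n_0-1)/(2\eta)$. This suffices, because $\kappa<2\bar\eta/(2-\bar\eta)$. ∎

### D.3 The Logarithmic Factor

The next lemma is deterministic. It shows that when the left subspace starts much less aligned than the right one, a slow direction of $M_t$ persists until a constant fraction of that gap, on a logarithmic scale, has been closed.

**Lemma 4.** *Fix $\theta\in(0,1]$ and $\bar\eta\in[1,2)$. There is $\Lambda_0=\Lambda_0(\theta,\bar\eta)$ with the following property. Let $Q_0\succ0$, $d=\|Q_0^{-1}\|$ and $\bar R=\kappa^2d$. If $\eta\le\bar\eta$, $\Lambda\ge\Lambda_0$, and*

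$$\|M_0^{-1}\|\ge\theta\bar R,\qquad G_0\succeq e^{4\Lambda}d\,I,\qquad\kappa\ge\Lambda^2,$$

*then $\tau\ge\theta\bar R\Lambda/(12\eta)$.*

*Proof.* In this proof, constants $C$ depend only on $\theta$ and $\bar\eta$.

Let $(u_t)$ be the left test sequence starting at a top eigenvector of $M_0^{-1}$ with $\|u_0\|^2=e^{4\Lambda}d$. Put $g_t=\|u_t\|$, and let $T$ be the first time at which $g_T\le e^{-\Lambda}g_0$. Since $g_\tau<1$, we have $T\le\tau$. We may assume

$$\eta T\le\bar R\Lambda,\tag{11}$$

since otherwise the claim holds. For $j<T$ we have $g_j^2\ge e^{2\Lambda}d\ge1$.

Let $J_0=H_0^{1/2}$, $J_{j+1}=(I-L_j)J_j$, and $W_j=[\,I,\ J_j\,]$. By (1), $W_jW_j^\top=Q_j^{-1}$. Define

$$\zeta_j=\frac{W_j^\top\Sigma^{-1}u_j}{g_j},\qquad\zeta_j'=\frac{W_j^\top\Sigma^{-1}u_{j+1}}{g_{j+1}},\qquad R_j=\|\zeta_j\|^2,\qquad R_j'=\|\zeta_j'\|^2.$$

Step 1 below shows that the denominators do not vanish. Both $R_j$ and $R_j'$ are Rayleigh quotients of $M_j^{-1}$. They are at most $\bar R$, because $b_j$ is non-increasing.

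We prove by induction that $R_t\ge\theta\bar R/2$ for $t\le T$. By hypothesis, $R_0\ge\theta\bar R$. Fix $1\le t\le T$ and assume the claim for all $j<t$.

**Step 1: the update of $u_j$.** For $j<t$, write $\langle S\rangle=u_j^\top Su_j/g_j^2$, and put

$$\lambda_j=\langle K_j\rangle,\qquad\pi_j=\langle K_j^{-1}\rangle,\qquad\chi_j=g_{j+1}^2/g_j^2\le1.$$

The identity $M_j^{-1}=\eta(K_j^{-1}-I+P_j)$ and (9) give

$$R_j\le\eta(\pi_j-1+g_j^{-2}),\qquad\frac{u_{j+1}^\top M_j^{-1}u_{j+1}}{g_j^2}\ge\eta(\pi_j-2+\lambda_j-\chi_j).\tag{12}$$

The last expression is at least $R_j-3\eta$. Since $\bar R\ge\Lambda^4$, this is at least $\theta\bar R/4$ when $\Lambda_0$ is large. Thus $u_{j+1}\ne0$ and $\chi_jR_j'\ge R_j-3\eta\ge\theta\bar R/4$. In particular $\chi_j\ge\theta/4$.

Let $\ell_j=\log(1/\chi_j)\ge0$. From $1/\chi_j\ge1+\ell_j$ we obtain

$$R_j'-R_j\ge\tfrac\theta4\bar R\,\ell_j-3\eta.\tag{13}$$

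We also need a bound without the term $-3\eta$. By Cauchy–Schwarz and $\sqrt x\ge x/\sqrt2$ on $[0,2]$,

$$\pi_j(1-\chi_j)=\langle K_j^{-1}\rangle\langle K_j(2I-K_j)\rangle\ge\big\langle(2I-K_j)^{1/2}\big\rangle^2\ge\frac{(2-\lambda_j)^2}2\ge2-2\lambda_j.$$

By (9), $\lambda_j\le(1-\chi_j)/(2-\eta)\le C\ell_j$. Hence (12) yields

$$R_j'-R_j\ge\eta\,\frac{\pi_j(1-\chi_j)-2+\lambda_j}{\chi_j}-\eta g_j^{-2}\ge-C\ell_j-\eta g_j^{-2}.\tag{14}$$

By the definition of $T$,

$$\sum_{j<t}\ell_j\le2\Lambda+\log(4/\theta)\le C\Lambda.$$

By (11), $\sum_{j<t}\eta g_j^{-2}\le\kappa^2\Lambda e^{-2\Lambda}$. Since $\kappa^2\ge\Lambda^4$, these two bounds give

$$\sum_{j<t}\big(\ell_j+\eta g_j^{-2}\big)\le C\kappa^2\Lambda^{-3}.\tag{15}$$

Finally,

$$\zeta_j'-\zeta_j=(1-\sqrt{\chi_j})\,\zeta_j'-W_j^\top\Sigma^{-1}K_ju_j/g_j.$$

The last vector has squared norm $\langle K_jM_j^{-1}K_j\rangle\le\eta\lambda_j$, because $M_j^{-1}\preceq\eta K_j^{-1}$. By Cauchy–Schwarz and (11),

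$$\sum_{j<t}\|\zeta_j'-\zeta_j\|\le\sqrt{\bar R}\sum_{j<t}\ell_j+\Big(\eta T\sum_{j<t}\lambda_j\Big)^{1/2}\le C\sqrt{\bar R}\,\Lambda.\tag{16}$$

**Step 2: the update of $W_j$.** For $i\le t$, let $y_i=\sum_{j<i}(\zeta_j'-\zeta_{j+1})$. Since $W_j-W_{j+1}=[\,0,\ L_jJ_j\,]$,

$$\|y_i\|=\max_{\|x\|=1}\ \sum_{j<i}\frac{(J_jx)^\top L_j\Sigma^{-1}u_{j+1}}{g_{j+1}}.$$

For each unit vector $x$, the vectors $w_j=J_jx$ form a right test sequence with $\|w_0\|^2\le d$. So $\sum_jw_j^\top L_jw_j\le d/(2-\eta)$. Also,

$$u_{j+1}^\top P_ju_{j+1}\le2u_j^\top P_ju_j+2\|K_ju_j\|^2\le2+2\eta\lambda_jg_j^2.$$

Cauchy–Schwarz, (10) and (15) now give

$$\|y_i\|^2\le\frac d{2-\eta}\sum_{j<t}\frac{\eta\,u_{j+1}^\top P_ju_{j+1}}{g_{j+1}^2}\le Cd\sum_{j<t}\big(\eta g_j^{-2}+\ell_j\big)\le C\bar R\Lambda^{-3}.\tag{17}$$

**Step 3: combining the updates.** We have $\zeta_{j+1}+y_{j+1}=\zeta_j'+y_j$. Telescoping the squared norms,

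$$\|\zeta_t+y_t\|^2=R_0+\sum_{j<t}(R_j'-R_j)+2\sum_{j<t}y_j^\top(\zeta_j'-\zeta_j).$$

By (16), (17) and $\|\zeta_t\|^2\le\bar R$,

$$R_t\ge R_0+\sum_{j<t}(R_j'-R_j)-C\bar R\Lambda^{-1/2}.\tag{18}$$

Inserting (14) and (15) gives $R_t\ge\theta\bar R-C\bar R\Lambda^{-1/2}$. This is at least $\theta\bar R/2$ when $\Lambda_0$ is large, which closes the induction.

Now apply (18) at $t=T$ with (13) instead. Since $\sum_{j<T}\ell_j\ge2\Lambda$,

$$\bar R\ge R_T\ge\tfrac\theta2\bar R\Lambda-3\eta T-C\bar R\Lambda^{-1/2}.$$

For large $\Lambda_0$, this gives $\eta T\ge\theta\bar R\Lambda/12$. ∎

### D.4 Proof of Theorem 3(ii) and (iii)

In both parts, take $\Lambda=\frac18\log(m/n)$. Then $e^{4\Lambda}=\sqrt{m/n}$ and $\kappa\ge\Lambda^2$.

**(ii)** Intersect the events of Lemma 3(a), with $\delta=2e^{-4r}$, and Lemma 3(b). The failure probability is at most $7e^{-4r}$. Since $s\ge r/2$, there is a universal $C_0$ such that

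$$\frac n{200r}I\preceq Q_0^{-1}\preceq\frac{C_0n}rI.$$

With $\theta=1/(200C_0)$, it follows that $\|M_0^{-1}\|\ge\theta\kappa^2d$ and $G_0\succeq\theta\frac mn\,d\,I$. If $m/n$ exceeds a constant depending on $\bar\eta$, Lemma 4 applies, and $d\ge n/(200r)$ gives the claim. Otherwise the claim follows from part (i).

**(iii)** Intersect the three events of Lemma 3, with $\delta=0.01$. Then $d$ is within universal constant factors of $nr/s^2$. Hence $G_0\succeq c\,\frac mn(s/r)^2d\,I$. This is at least $\sqrt{m/n}\,d\,I$ when the constant $C$ in the statement is large.

The law of $Q_0$ is invariant under orthogonal conjugation. So a unit eigenvector $v$ for its smallest eigenvalue can be chosen uniformly distributed on the sphere. Since $r_A\ge2$,

$$\mathbb P(1-v_1^2<0.01)\le\tfrac2\pi\arcsin(0.1)<0.07.$$

Outside this event, $\|M_0^{-1}\|\ge d\,\|\Sigma^{-1}v\|^2\ge\kappa^2d/100$. Enlarge $C$ so that $\Lambda\ge\Lambda_0$, and apply Lemma 4 with $\theta=1/100$. The total failure probability is less than $1/4$. ∎

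### D.5 Proof of Theorem 3(iv)

Let $\sigma=1/\kappa$, and let $u_\star,v_\star$ be the last columns of $U,V$. Put

$$\xi_t=(I-X_tX_t^\top)u_\star,\qquad\xi_t'=(I-Y_tY_t^\top)v_\star,\qquad\varrho_t=\|(I-X_tX_t^\top)A(I-Y_tY_t^\top)\|.$$

Then $\varrho_t\le\min\{1,\sqrt{2f_t}\}$. Since $f_t$ decays geometrically, $\sum_t\varrho_t<\infty$ almost surely.

Drop the index $t$, and let $p=Y^\top A^\top\xi=\sigma Y^\top v_\star-\Theta^\top X^\top u_\star$. Then $-E^\top u_\star=\Theta p$. Using $\|(I+\eta^2E^\top E)^{-1/2}\|\le1$, $\|\Theta\|\le1$ and $\eta<2$,

$$\begin{aligned}
\|X_+^\top u_\star\|^2&\le\|X^\top u_\star+\eta\Theta p\|^2\\
&=\|X^\top u_\star\|^2+2\eta(\sigma Y^\top v_\star-p)^\top p+\eta^2\|\Theta p\|^2\\
&\le\|X^\top u_\star\|^2+2\eta\sigma\,v_\star^\top Yp.
\end{aligned}$$

Furthermore,

$$v_\star^\top Yp=(v_\star-\xi')^\top A^\top\xi=\sigma\|\xi\|^2-\xi^\top A\xi'\le\sigma\|\xi\|^2+\varrho\,\|\xi\|\|\xi'\|.$$

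Substitute $\|\xi\|^2=1-\|X^\top u_\star\|^2$, and add the symmetric inequality for $\xi'$. For $S_t=\|\xi_t\|^2+\|\xi_t'\|^2$, this gives

$$S_{t+1}\ge(1-2\eta\sigma^2-2\eta\sigma\varrho_t)\,S_t.$$

Each factor is at least $1/25$, since $\kappa\ge5$ and $\eta<2$. Almost surely, $S_0>0$ and $(\varrho_t)$ is summable. Therefore $\inf_tS_t/(1-2\eta\sigma^2)^t>0$. Finally, (7) gives $f_t\ge\sigma^2S_t/4$. ∎

## E Extensions to Symmetric Matrix Factorization

**Corollary 1.** *Let $A\in\mathbb R^{m\times m}$ be symmetric, and use the parameterization $X\Theta X^\top$ with $\Theta_t=X_t^\top AX_t$ and $X_0$ uniform on $\mathsf{St}(m,r)$.*

*(a) Theorems 1–3 hold with $n=m$ for the symmetric RGD of Lion et al. (2025), whose direction gradient is $-(I-X_tX_t^\top)AX_t\Theta_t$. The target may be indefinite.*

*(b) Let $A\succeq0$, and use instead the surrogate gradient $-(I-X_tX_t^\top)AX_t$ of Wei et al. (2026), with the polar retraction. For every $\eta\in(0,2)$, with probability at least $1-\delta-2e^{-m/2}$,*

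$$f_t\le\|A\|_{\mathsf F}^2\,D\,e^{-\nu t/\kappa}\qquad\text{for all }t\ge0.$$

*For $\eta=1$ and fixed $\delta$, $O(\kappa\log(m/\epsilon))$ iterations therefore suffice.*

*Proof.* (a) If Algorithm 1 starts from $Y_0=X_0$, then $\Theta_t$ is symmetric, $E_t=F_t$ and $Y_t=X_t$ for all $t$. It thus coincides with the symmetric algorithm. None of our proofs uses independence of $X_0$ and $Y_0$.

(b) The surrogate gradient has the form (4) with $M=\Sigma$. The proofs of Lemmas 1 and 2 then give $a_{t+1}\le(1-\nu/\kappa)a_t$. Apply (8) with $b_t=a_t$, together with Lemma 3(a). ∎

The rate in (b) is of the order familiar from shifted subspace iteration. We record it because it improves the stated bound for that algorithm.
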